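\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\title{Short Proofs for Private Information Retrieval on Graphs with Unit Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shanbhag and Krishnan proved two achievability theorems for private information retrieval of one-bit files stored on the edges of a simple graph, whose $N$ vertices are non-colluding servers. One theorem concerns star graphs and the other general graphs. We give short proofs of both from a single principle: the client sends the same uniformly random object to all servers but one, and sends that server the image of the object under a bijection. Privacy then needs no calculation. For star graphs, the object is a partition and the bijection exchanges two labels. The resulting scheme never downloads more than $2\lceil\sqrt N\rceil-2$ bits, slightly less than the original theorem guarantees on average. For general graphs, the object is a set of vertices and the bijection toggles one vertex. This recovers the original scheme and its bound without the decomposition into independent sets, the recursive queries or the inductive privacy proof.
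\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CKGS}, a client fetches a file from a group of servers, none of which may learn which file was fetched. The \emph{rate} $R$ is the file size divided by the expected download, and the \emph{subpacketization} $L$ is the number of pieces into which each file must be cut. In graph-based replication \cite{RTY}, the $N$ servers are the vertices of a graph $G$, and each edge is a file held by its two endpoints.

The two main theorems of Shanbhag and Krishnan \cite[Theorems 1 and 2]{SK} provide schemes with $L=1$. For the star graph on $N$ vertices, their scheme satisfies
\begin{equation}\label{eq:SK1}
R=\Theta\Big(\frac1{\sqrt N}\Big),\qquad R\ge\frac{1}{2m-2+\frac1{m+1}},\qquad\text{where } m=\lceil\sqrt N\rceil .
\end{equation}
For a simple graph $G$ with independence number $\alpha(G)$, their scheme satisfies
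\begin{equation}\label{eq:SK2}
R\ge\max\Big(\frac{2}{2N-\alpha(G)},\ \frac1{N-1}\Big).
\end{equation}
Both proofs build the queries in stages and then work out their distributions to check privacy.

We prove both theorems in full, with queries that are uniform by construction. The contributions and the plan of the paper are as follows.
\begin{itemize}
\item Section \ref{sec:model} gives the model and the one-line privacy lemma shared by the two proofs.
\item Section \ref{sec:star} proves \eqref{eq:SK1} with a new scheme, based on one extra label and one transposition. It removes the term $1/(m+1)$, and its download bound holds in every execution.
\item Section \ref{sec:general} proves \eqref{eq:SK2}. Here the servers compute essentially the same sums as in \cite{SK}. What is new is the formulation and the proof, which need only a numbering of the vertices.
\end{itemize}
Table \ref{tab} lists the steps that disappear. The proofs use no outside results.

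\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $\oplus$ for addition modulo $2$, and $\triangle$ for symmetric difference. An edge $e$ is a two-element subset of $[N]$, so $\min e$ is its smaller endpoint.

\begin{table}[ht]
\centering
\caption{Steps in the proofs of \cite{SK} and their replacements.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{7.4cm}|p{5.2cm}|}
\hline
\textbf{Graph} & \textbf{In \cite{SK}} & \textbf{Here}\\ \hline
Star & Random subset, random cell and two random permutations & One random partition\\
 & Computation of the probability of each query & Lemma \ref{lem}\\
 & Expected download optimized under a divisibility constraint & The count $(m-1)+(m-1)$\\ \hline
General & Layers of independent sets, with queries built layer by layer & One numbering and one random set\\
 & Two inductions and the joint law of two subqueries & Lemma \ref{lem}\\
 & Separate calculation for complete graphs & One sum for all graphs\\ \hline
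\end{tabular}
\end{table}

\section{System Model and Relevant Literature}\label{sec:model}

\subsection{System model}

We use the model of \cite{SK} with $L=1$. Let $G=([N],E)$ be a simple graph with at least one edge. The files $W_e$, $e\in E$, are independent uniform bits, and server $n$ holds those with $n\in e$. The desired index $\theta$ is uniform on $E$. The files, $\theta$ and the client's private randomness are mutually independent.

From $\theta$ and its randomness, the client computes a query $Q_n$ for each server $n$. The response $A_n$ is a function of $Q_n$ and the files at that server. A scheme is \emph{correct} if the client can always recover $W_\theta$, and \emph{private} if $I(\theta;Q_n,A_n)=0$ for every $n$. Its rate is $R=1/D$, where
\[
D=\sum_{n\in[N]}H(A_n\mid Q_n).
\]
Schemes may be \emph{variable-download}: the length of $A_n$ is a function of $Q_n$ and may be zero, in which case we call the server \emph{silent}. Thus $D$ is at most the expected number of bits downloaded.

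For privacy it suffices that each $Q_n$ be independent of $\theta$, because the files are independent of the pair $(\theta,Q_n)$. We obtain this independence from the familiar one-time pad argument.

\begin{lemma}\label{lem}
Let the client's randomness $X$ be uniform on a finite set $\Omega$. Suppose that $Q_n=\pi_{n,\theta}(X)$, where each $\pi_{n,e}$ is a fixed bijection of $\Omega$. Then every $Q_n$ is uniform on $\Omega$, and the scheme is private.
\end{lemma}
\begin{IEEEproof}
For all $q$ and $e$, we have $P(Q_n=q\mid\theta=e)=P(X=\pi_{n,e}^{-1}(q))=1/|\Omega|$.
\end{IEEEproof}

\subsection{Summary of relevant literature}

Sending a random set to one server, and the same set with one element toggled to another, is the two-server scheme of Chor et al.\ \cite{CKGS}. Raviv, Tamo and Yaakobi \cite{RTY} obtained rate $1/N$ on graphs by making the two copies of each undesired file cancel. Saving download through empty responses appears in Tian, Sun and Chen \cite{TSC}, and for graphs in \cite[Theorem 1.15]{GWXZ}. For large complete graphs, more elaborate constructions \cite{KMMTU,GWXZ} beat \eqref{eq:SK2}, the latter reaching rate $(4/3-o(1))/N$.

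For star graphs, Sadeh, Gu and Tamo \cite{SGT} showed that the best rate is of order $1/\sqrt N$, using subpacketization that grows with $N$. Yao and Jafar \cite{YJ} settled the case of four files. Decoding from the block sums of a random partition is the Partition and Code method of Kadhe et al.\ \cite{KGHES} for PIR with side information. The star scheme of \cite{SK} decodes in this way, with the spokes supplying the side information, and so does ours.

The general-graph scheme of \cite{SK} has since been analyzed with biased coins, under weaker notions of privacy \cite{VAK,SeK}. Those analyses express each query directly in terms of one coin per vertex. They keep the layers of independent sets and the division of each query into two parts.

\section{A One-Swap PIR Scheme for Star Graphs}\label{sec:star}

Let $K=N-1$. The \emph{spoke} $n\in[K]$ holds one file, written $W_n$, and the \emph{hub} $N$ holds all $K$ files. Accordingly, we take $\theta\in[K]$.

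\begin{theorem}\label{thm:star}
Let $N\ge2$ and $m=\lceil\sqrt N\rceil$. The star graph on $N$ vertices has a PIR scheme with $L=1$ that downloads at most $2m-2$ bits in every execution. Its rate satisfies $R\ge 1/(2m-2)$ and $R=\Theta(1/\sqrt N)$. In particular, \eqref{eq:SK1} holds.
\end{theorem}

The idea is to add a label $0$ to the file indices and split the labels into random blocks. The spokes reveal the block of $0$, and the hub sums each of the other blocks. In the hub's copy of the partition, however, $0$ and $\theta$ have changed places.

\begin{remark*}[Comparison with prior work]
In \cite{SK}, the client first chooses which spokes to read. It then either skips the hub or builds a matrix around those spokes and $\theta$, and the resulting mixture must be shown not to depend on $\theta$. With the label $0$, a single transposition produces the hub's query in both cases.
\end{remark*}

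\begin{example}
Let $N=9$ and $\theta=1$, and suppose the client draws the blocks $\{0,5,6\}$, $\{1,3,7\}$, $\{2,4,8\}$. Spokes $5$ and $6$ return their files. The hub receives $\{1,5,6\}$, $\{0,3,7\}$, $\{2,4,8\}$ and returns $W_1\oplus W_5\oplus W_6$ and $W_2\oplus W_4\oplus W_8$. The client has downloaded four bits and can compute $W_1$.
\end{example}

\subsection{Query generation}

The labels are $0,1,\dots,m^2-1$. They include $[K]$, since $m^2\ge N$. For labels $\ell>K$, put $W_\ell=0$. Let $\Omega$ be the set of partitions of the labels into $m$ blocks of size $m$.

The client draws $X$ uniformly from $\Omega$. It sends $X$ to every spoke, and it sends $X$ with the labels $0$ and $\theta$ exchanged to the hub.

\subsection{Responses}

Spoke $n$ returns $W_n$ if $n$ and $0$ lie in the same block of its query, and is silent otherwise. The hub returns $\bigoplus_{\ell\in B}W_\ell$ for each block $B$ of its query that does not contain $0$, in order of least element.

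\subsection{Verifying correctness}

Let $B$ be the block of $X$ containing $0$. If $\theta\in B$, then spoke $\theta$ returns $W_\theta$. Otherwise $(B\setminus\{0\})\cup\{\theta\}$ is a block of the hub's query that does not contain $0$, so the hub returns
\[
W_\theta\oplus\bigoplus_{\ell\in B\setminus\{0\}}W_\ell .
\]
Each term after the first was either returned by a spoke or is known to be zero. The client therefore recovers $W_\theta$.

\subsection{Verifying privacy}

Exchanging two labels is a bijection of $\Omega$, so Lemma \ref{lem} applies.

\subsection{Rate}

The hub returns $m-1$ bits, and at most $m-1$ spokes return one bit each. Hence $D\le 2m-2<2\sqrt N$. In the other direction, each spoke returns a uniform bit with probability $(m-1)/(m^2-1)=1/(m+1)$, so $D\ge(N-1)/(m+1)$. Thus $D=\Theta(\sqrt N)$, which proves Theorem \ref{thm:star}.\hfill$\blacksquare$

\begin{remark*}[Other block sizes]
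The same proof works with $a$ blocks of size $b$ whenever $ab\ge N$, and then at most $a+b-2$ bits are downloaded. Let $s=\lceil2\sqrt N\rceil$, $a=\lfloor s/2\rfloor$ and $b=\lceil s/2\rceil$. Then $ab=\lfloor s^2/4\rfloor\ge N$, so $\lceil2\sqrt N\rceil-2$ bits suffice. We do not claim the best rate for each $N$. For instance, at $N=5$ the scheme of \cite{SK} can be tuned to $D=5/2$, which is better than either \eqref{eq:SK1} or our bound guarantees.
\end{remark*}

\section{A One-Toggle PIR Scheme for General Graphs}\label{sec:general}

\begin{theorem}\label{thm:general}
Let $G$ be a simple graph with $N$ vertices, at least one edge, and independence number $\alpha$. Then $G$ has a variable-download PIR scheme with $L=1$ and
\[
R\ \ge\ \frac{1}{N-\alpha/2-2^{-\alpha}}\ \ge\ \max\Big(\frac{2}{2N-\alpha},\ \frac1{N-1}\Big).
\]
In particular, \eqref{eq:SK2} holds.
\end{theorem}

A bipartite graph has $\alpha\ge N/2$, which gives the following consequence, as in \cite[Corollary 1]{SK}.

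\begin{corollary}
Every simple bipartite graph with $N$ vertices and at least one edge has a PIR scheme with $L=1$ and $R\ge 4/(3N)$.
\end{corollary}

\begin{remark*}[Comparison with prior work]
If the numbering below lists the successive independent sets of \cite{SK} in order, the responses coincide with those of \cite[Section IV]{SK}. The idea of giving one coin to all the edges from a vertex to later vertices is theirs. The proof becomes shorter because each server is handed \emph{all} the coins, rather than only the coefficients of its own files. The dependence among those coefficients then never has to be examined.
\end{remark*}

\subsection{Query generation}

Number the vertices so that $[\alpha]$ is an independent set. Since $G$ has an edge, $\alpha\le N-1$. Let $\Omega$ be the set of all subsets of $[N-1]$.

Write $\theta=\{i,j\}$ with $i<j$. The client draws $X$ uniformly from $\Omega$. It sends $X\triangle\{i\}$ to server $j$, and $X$ to every other server.

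\subsection{Responses}

On receiving a set $Y$, server $n$ returns the bit
\[
S_n(Y)=\bigoplus_{e\in E:\ n\in e,\ \min e\in Y}W_e .
\]
If this sum has no terms, the server is silent and the client uses the value $0$.

\subsection{Correctness}

We have $\bigoplus_{n}S_n(X)=0$, since each file occurs in this sum twice or not at all. The only edge $e$ at $j$ with $\min e=i$ is $\theta$, so $S_j(X\triangle\{i\})=S_j(X)\oplus W_\theta$. The responses therefore add up to $W_\theta$.

\subsection{Privacy}

The map $X\mapsto X\triangle\{i\}$ is a bijection of $\Omega$. By Lemma \ref{lem}, the scheme is private and each $Q_n$ is a uniform subset of $[N-1]$.

\subsection{Rate}

If $n\le\alpha$, every edge $e$ at $n$ has $\min e=n$, so server $n$ is silent whenever $n\notin Q_n$. This has probability $1/2$.

For any $n$, every edge $e$ at $n$ has $\min e\le n$, so server $n$ is silent whenever $Q_n\cap[n]=\emptyset$. This has probability $2^{-n}$ for $n<N$, and $2^{-(N-1)}$ for $n=N$.

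The expected number of silent servers is therefore at least
\[
\frac\alpha2+\sum_{n=\alpha+1}^{N-1}2^{-n}+2^{-(N-1)}=\frac\alpha2+2^{-\alpha}.
\]
Every other server returns one bit, so $D\le N-\alpha/2-2^{-\alpha}$. Finally, $\alpha/2+2^{-\alpha}\ge\max(\alpha/2,1)$ for every integer $\alpha\ge1$. This proves Theorem \ref{thm:general}.\hfill$\blacksquare$

\subsection{Extension to $r$-multigraphs}

Let $G^{(r)}$ have $r$ parallel copies of each edge of $G$, each copy carrying its own file.

\begin{corollary}\label{cor:multi}
Let $G$ be as in Theorem \ref{thm:general} and let $r\ge1$. Then $G^{(r)}$ has a PIR scheme with $L=1$ and
\[
D\le N-\alpha2^{-r}-\sum_{n=\alpha+1}^{N-1}2^{-rn}-2^{-r(N-1)}.
\]
\end{corollary}
\begin{IEEEproof}
Let $\Omega$ consist of the subsets of $[N-1]\times[r]$. A server includes the $k$-th copy of an incident edge $e$ in its sum when its query contains $(\min e,k)$. To retrieve the $k$-th copy of $\{i,j\}$ with $i<j$, toggle $(i,k)$ in the query to server $j$. Correctness and privacy follow as before, and each probability in the count of silent servers is raised to the power $r$.
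\end{IEEEproof}

\begin{remark*}
This gives the bound $D\le N-\max(\alpha2^{-r},2^{1-r})$ stated in \cite[Corollary 2]{SK}, except when $G$ is complete, $N\ge3$ and $r\ge2$. We do not prove that case, and the calculation in \cite{SK} does not appear to establish it either. For $N=3$ and $r=2$, the probabilities of silence listed there add up to $\frac14+\frac1{16}+\frac1{16}=\frac38$, rather than $2^{1-r}=\frac12$. Neither \eqref{eq:SK1} nor \eqref{eq:SK2} is affected.
\end{remark*}

\section{Discussion}

Both main theorems of \cite{SK} follow by changing one server's copy of a uniform random object: a swap for star graphs and a toggle for general graphs. Sending the whole object costs nothing in rate, since only downloads are counted. An implementation can instead tell each server just which sums to return. That list is a function of $Q_n$, so it too is independent of $\theta$.

\end{document}
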